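# The Switching Rule for Investment Regulation under Herding: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** An investor who imitates a cautious leader may hold less of a risky asset than a regulator would like. Wang and Zhao (2026) model this as a game and state that the optimal policy is a switch. The regulator intervenes exactly when the follower is less risk-averse than the leader and the herd coefficient exceeds $g^{-1}(\kappa)$, where $g$ is the economic gain and $\kappa$ is the regulatory cost. We give a short, self-contained proof in their model, with deterministic decisions, downward misreporting, and policies bounded by the report. It rests on one projection and one scalar derivative, and applies whenever $g^{-1}(\kappa)$ is a single point and $\kappa<\sup g$. Without some such condition the statement is false: for a linear policy utility of slope below one and $0<\kappa<\sup g$, the optimal policy acts on a bounded interval of herd coefficients. For both kinds of policy, we find the least compensation that makes truthful reporting optimal.

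**Keywords:** Herding, incentive compatibility, mechanism design, optimal investment, threshold policy.

## 1. Introduction

People who observe the choices of others often set aside their own judgment (Bikhchandani et al. (1992)). When investors do so, a regulator may wish to weaken the imitation. Intervention is costly, and only the investor knows how strong the imitation is. The regulator must therefore decide whom to regulate and what to pay for an honest report.

### 1.1 Optimal Investment under Herding

The continuous-time portfolio problem goes back to Merton (1969). Wang and Zhao (2024) add a quadratic penalty for departing from a leader, and solve the resulting problem by the variational method, up to a parameter defined by a fixed-point equation. They then observe that the solution is a convex combination of two Merton decisions, and that its weight is monotone in the herd coefficient. Both observations are theirs. We obtain the convex combination first, by projection, after which the fixed-point equation is not needed.

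### 1.2 Financial Regulation and Mechanism Design

Wang and Zhao (2026), cited below as WZ, add a regulator and restrict attention to truthful mechanisms, following Myerson (1979). Their main result, Theorem 5, gives the threshold form of the optimal policy. Its proof, the only earlier one we know, quotes the variational solution, differentiates the fixed-point equation implicitly, solves for an auxiliary ratio, and differentiates again. It then appeals to their Theorem 9, which asserts that the economic gain is monotone. The compensation comes from first-order conditions, integration by parts, and tail estimates.

Our compensation uses standard ideas instead. Paying for each unit at its cost to the marginal type comes from nonlinear pricing (Maskin and Riley (1984); Wilson (1993)). Bounding transfers along chains of types comes from Rochet (1987). Krähmer and Strausz (2025) show that one-sided misreporting permits non-monotone allocations, with rents governed by a monotone envelope, and our interval policies follow that pattern. We use no result of these papers without proving it.

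This work does three things. First, it writes the herd coefficient as an explicit function of the portfolio weight. The optimal policy then follows by comparing regulation with no regulation, as in WZ, and the threshold follows from the intermediate value theorem. Theorem 3 gives the exact condition under which a threshold is optimal, and its complete proof is Appendices A.1–A.3.

Second, it shows that **Theorem 5 of WZ is false if read as a claim about every policy utility they allow**. The gain need not be invertible, and the claim fails for their own numerical parameters. We prove their formula whenever $g^{-1}(\kappa)$ is a single point and $\kappa<\sup g$, and we find the correct policy for linear policy utilities.

Third, it identifies the least feasible compensation for threshold and interval policies.

## 2. Problem Formulation

This section recalls the model of WZ and makes its conventions explicit.

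### 2.1 The Financial Market and the Leader

The horizon is $[0,T]$ and the interest rate is $r$. The risky asset has excess return $\nu>0$ and volatility $\sigma>0$. Holding the amount $\pi_t$ of it produces the fund

$$
\mathrm dx_t=(rx_t+\nu\pi_t)\,\mathrm dt+\sigma\pi_t\,\mathrm dz_t,\qquad x_0=0, \tag{1}
$$

where $z$ is a Wiener process. The leader has risk coefficient $\tilde\alpha>0$ and holds $\tilde\pi_t=\nu e^{r(t-T)}/(\tilde\alpha\sigma^2)$.

### 2.2 The Follower

A follower with risk coefficient $\alpha>0$ and herd coefficient $m\ge0$ maximizes

$$
J_m(\pi):=-\alpha^{-1}\mathbb Ee^{-\alpha x_T}-m\,\delta(\pi),\qquad
\delta(\pi):=\frac12\int_0^Te^{2r(T-t)}(\pi_t-\tilde\pi_t)^2\,\mathrm dt. \tag{2}
$$

Decisions are deterministic and square integrable. This is the setting of the solution quoted in WZ, where $\delta$ is a number and $x_T$ is Gaussian. We write $\omega^m$ for the maximizer and $X(m)$ for its expected terminal fund.

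### 2.3 The Regulator

The follower has a private herd coefficient $\eta\ge0$ and reports some $\hat\eta\in[0,\eta]$. The regulator applies a *policy* $q(\hat\eta)\in[0,\hat\eta]$ and pays a *compensation* $c(\hat\eta)\ge0$. The upper bound on $q$ is implicit in WZ, who treat $q(\eta)=\eta$ as the strongest policy.

The policy lowers the herd coefficient by $u(q(\hat\eta))$, and the compensation has utility $v(c(\hat\eta))$. We assume that $u$ is continuous and nondecreasing with $0\le u(q)\le q$, and that $v$ is an increasing bijection of $[0,\infty)$. WZ differentiate $u$, require $u(q)<q$, and invert $v$.

### 2.4 The Overall Optimization Problem

As in constraints (13) and (18) of WZ, the follower judges outcomes by the true coefficient. A reduction $s\in[0,\eta]$ thus causes the *loss*

$$
\ell(\eta,s):=J_\eta(\omega^\eta)-J_\eta(\omega^{\eta-s}),
$$

and a report has the net value $V(\eta,\hat\eta):=v(c(\hat\eta))-\ell(\eta,u(q(\hat\eta)))$. The mechanism $(q,c)$ is *feasible* if it satisfies individual rationality (IR) and incentive compatibility (IC):

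$$
V(\eta,\eta)\ge0,\qquad V(\eta,\eta)\ge V(\eta,\hat\eta)\qquad(0\le\hat\eta\le\eta). \tag{3}
$$

Let $\theta(x)=1$ for $x>0$ and $\theta(x)=0$ otherwise. Given a cost $\kappa\ge0$, the regulator's objective is

$$
X\big(\eta-u(q(\eta))\big)-\kappa\,\theta(q(\eta)). \tag{4}
$$

A policy is *optimal* if some compensation makes it feasible and no feasible mechanism gives a larger value of (4) at any $\eta$. The *economic gain* from the strongest policy is

$$
g(\eta):=X(\eta-u(\eta))-X(\eta).
$$

## 3. The Optimal Decision and Mechanism

We find the follower's response, then the regulator's mechanism, and finally the resulting decision. The proofs are in Appendix A.

### 3.1 The Follower's Optimal Response $\omega^m$

Define the constants

$$
a:=\frac{\nu}{\alpha\sigma^2},\quad b:=\frac{\nu}{\tilde\alpha\sigma^2},\quad
\Delta:=\nu T(a-b),\quad D:=\frac T2(a-b)^2,\quad
\beta:=\alpha^2\sigma^2D,\quad \lambda:=\alpha\sigma^2e^{-\nu^2T/(2\sigma^2)},
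$$

and the function

$$
h(p):=\lambda\,\frac{p\,e^{\beta p^2}}{1-p},\qquad 0\le p<1. \tag{5}
$$

Its Taylor coefficients are nonnegative and $h'(0)=\lambda>0$, so $h$ is a smooth, convex, increasing bijection onto $[0,\infty)$. Its inverse $P:=h^{-1}$ is therefore smooth, concave, and increasing, with range $[0,1)$.

**Theorem 1.** For every $m\ge0$, the unique maximizer of (2) and its expected terminal fund are

$$
\omega^m_t=e^{r(t-T)}\big[(1-P(m))\,a+P(m)\,b\big],\qquad X(m)=\nu Ta-\Delta P(m). \tag{6}
$$

Theorem 1 shows that herding acts only through the weight $P(m)$ placed on the leader. In particular,

$$
g(\eta)=\Delta\big[P(\eta)-P(\eta-u(\eta))\big]. \tag{7}
$$

To recover the formulas of WZ, put $\mu=e^{\beta P(m)^2-\nu^2T/(2\sigma^2)}$. Then $h(P(m))=m$ reads $P(m)=m/(\alpha\sigma^2\mu+m)$, which gives their equations (7)–(9).

### 3.2 The Regulator's Optimal Mechanism $(q^*,c^*)$

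**The IR and IC Constraints.** Since $q(0)=0$, we have $V(\eta,0)\ge0$, so IC implies IR. It remains to secure IC. The function

$$
k(m):=2D\,(1-P(m))\,P'(m)
$$

is continuous, nonnegative, and nonincreasing.

**Theorem 2.** Let $0\le\eta_-<\eta_+\le\infty$. Let $q(\eta)=\eta$ on $(\eta_-,\eta_+)$ and $q(\eta)=0$ elsewhere. For $\tau$ and $s$ in the range of $u$, put

$$
\xi(\tau):=\min\{x\ge\eta_-:u(x)\ge\tau\},\qquad B(s):=\int_0^s\tau\,k(\xi(\tau)-\tau)\,\mathrm d\tau .
$$

Then $(q,c^*)$ is feasible, where

$$
v(c^*(\eta)):=\begin{cases}
0,&\eta\le\eta_-,\\
B(u(\eta)),&\eta_-<\eta<\eta_+,\\
B(u(\eta_+))-\ell(\eta,u(\eta_+)),&\eta\ge\eta_+.
\end{cases} \tag{8}
$$

Theorem 2 shows that the constraints permit any interval policy. Each unit $\tau$ of reduction is paid at its cost to the marginal type $\xi(\tau)$. Higher types bear that unit more cheaply, so they have no wish to avoid it.

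**The Optimal Policy.** We can now state the main result.

**Theorem 3.** In the model of Section 2, the value $q(\eta)=\eta\,\theta(g(\eta)-\kappa)$ maximizes (4) over $[0,\eta]$ at every $\eta$. Moreover:

1. If $\alpha\ge\tilde\alpha$ or $\kappa\ge\sup g$, then $q^*=0$ is optimal.
2. If $\alpha<\tilde\alpha$ and $0\le\breve\eta<\infty$, the policy $q^*(\eta)=\eta\,\theta(\eta-\breve\eta)$ is optimal if and only if
$$
g\le\kappa\ \text{ on }[0,\breve\eta]\qquad\text{and}\qquad g\ge\kappa\ \text{ on }(\breve\eta,\infty). \tag{9}
$$
3. If $\alpha<\tilde\alpha$, condition (9) holds with $\breve\eta=0$ when $\kappa=0$. It holds with $\breve\eta=g^{-1}(\kappa)$ whenever this is a single point and $\kappa<\sup g$.

Theorem 3 shows that

$$
q^*(\eta)=\eta\cdot\theta(\tilde\alpha-\alpha)\cdot\theta(\eta-\breve\eta)
$$

is optimal in the cases of parts 1 and 3, where we set $\breve\eta=\infty$ if $\kappa\ge\sup g$. This is the formula of Theorems 4 and 5 of WZ. If $g$ is invertible, as their notation presupposes, every $\kappa\ge0$ is covered. The set $\{g>\kappa\}$ shrinks as $\kappa$ grows, so the threshold rises with the cost, which is their Theorem 6.

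WZ also assume that the follower believes $\kappa=0$. We do not need this, since (3) holds for the mechanism actually in force. The case $\kappa=0$ supplies the mechanism that such a follower would expect.

**The Optimal Compensation.** The objective (4) does not involve $c$, so it is natural to ask for the least feasible payment.

**Theorem 4.** For the policy in Theorem 2, every feasible compensation satisfies $c\ge c^*$. If $\eta_-=\breve\eta$, $\eta_+=\infty$, and $u$ is continuously differentiable, then

$$
v(c^*(\eta))=\theta(\eta-\breve\eta)\left[\ell(\breve\eta,u(\breve\eta))+\int_{\breve\eta}^\eta u(x)\psi(x)\,\mathrm dx\right],\qquad \psi(x):=u'(x)\,k(x-u(x)). \tag{10}
$$

Theorem 4 shows how Theorem 7 of WZ should be adjusted. Since $k(m)=-\mathrm d\delta(\omega^m)/\mathrm dm$, our $\psi$ is theirs. Their formula has the same integral, but pays a constant $\chi$ to every type in place of the jump $\ell(\breve\eta,u(\breve\eta))$.

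For $\breve\eta=0$ the jump vanishes. Their formula is then feasible for every $\chi\ge0$, and $\chi=0$ suffices.

For $g(\breve\eta)=\kappa>0$ we have $u(\breve\eta)>0$, so the jump is positive. Under a continuous compensation, a follower just above the threshold who knows the policy would gain by reporting $\breve\eta$.

### 3.3 The Follower's Optimal Decision $\pi^*(\eta)$

Under any of these optimal policies, the follower's decision is (6) with $m=\eta-u(q^*(\eta))$. For the threshold policy, this is Theorem 8 of WZ.

## 4. Impact of Regulation on Social Welfare

This section examines when the gain satisfies (9).

**Theorem 5.** Let $\alpha<\tilde\alpha$, $\kappa>0$, and $0<\rho<1$.

1. If $\eta-u(\eta)$ is unbounded, no policy $\eta\,\theta(\eta-\breve\eta)$ with finite $\breve\eta$ is optimal.
2. If $u(q)=\rho q$ and $\kappa<\sup g$, then $g=\kappa$ has exactly two solutions $0<\eta_-<\eta_+<\infty$. The policy that equals $\eta$ on $(\eta_-,\eta_+)$ and $0$ elsewhere is optimal.
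3. The function $u(q)=q-h((1-\rho)P(q))$ is increasing and satisfies $0<u(q)<q$ for $q>0$. For this $u$ and $\kappa<\rho\Delta$, the threshold $\breve\eta=h(\kappa/(\rho\Delta))$ is optimal.

Theorem 5 shows that both threshold and interval policies occur within the assumptions of WZ. Under a linear policy utility, a follower with very strong herding copies the leader almost exactly even after regulation, so the cost is wasted. The gain then tends to zero, contrary to Theorem 9 of WZ. Their proof differentiates only the unregulated fund, although the regulated fund also varies with $\eta$ through $\eta-u(\eta)$.

## 5. Conclusion

A projection reduces the follower's problem to a single weight, and the herd coefficient is an explicit function of that weight. This gives a short proof of the switching rule under the exact condition (9), which holds when $g^{-1}(\kappa)$ is a single point and $\kappa<\sup g$. For a linear policy utility of slope below one and $0<\kappa<\sup g$, the rule fails and a bounded interval is regulated instead.

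# The Supplementary File

## Appendix A. Proof of Theorems

### A.1 Theorem 1

Put $y_t=e^{r(T-t)}\pi_t$, and regard $a$ and $b$ as constant functions in $L^2[0,T]$. By (1), $x_T$ is Gaussian with mean $\nu\int_0^T y_t\,\mathrm dt$ and variance $\sigma^2\|y\|^2$. Completing the square gives

$$
-J_m(\pi)=\frac{\lambda}{\alpha^2\sigma^2}\exp\left(\frac{\alpha^2\sigma^2}{2}\|y-a\|^2\right)+\frac m2\|y-b\|^2 .
$$

If $y$ is off the segment joining $a$ and $b$, projecting it onto that segment strictly reduces both distances. Hence we may take $y=(1-p)a+pb$ with $0\le p\le1$. Then $-J_m$ equals

$$
C_m(p):=\frac{\lambda}{\alpha^2\sigma^2}e^{\beta p^2}+mD(1-p)^2,
$$

and for $p<1$,

$$
C_m'(p)=2D(1-p)\big(h(p)-m\big). \tag{11}
$$

If $a=b$, the segment is a point. Otherwise, (11) shows that $p=P(m)$ is the unique minimizer. In both cases (6) follows. ∎

### A.2 Theorem 2

We have $\ell(\eta,s)=C_\eta(P(\eta-s))-C_\eta(P(\eta))$. By (11), its derivative in $s$ is $s\,k(\eta-s)$, so

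$$
\ell(\eta,s)=\int_0^s\tau\,k(\eta-\tau)\,\mathrm d\tau. \tag{12}
$$

A type $\eta\le\eta_-$ gets value $0$ from every available report. Let $\eta>\eta_-$. For $0\le\tau\le u(\eta)$ we have $\tau\le\xi(\tau)\le\eta$. Since $k$ is nonincreasing,

$$
B(s)-\ell(\eta,s)=\int_0^s\tau\big[k(\xi(\tau)-\tau)-k(\eta-\tau)\big]\,\mathrm d\tau
$$

is nonnegative and nondecreasing in $s\in[0,u(\eta)]$. In particular, (8) is nonnegative.

Reports $\hat\eta\le\eta_-$ have value $0$, and reports in $(\eta_-,\eta_+)$ have value $B(u(\hat\eta))-\ell(\eta,u(\hat\eta))$. The truth is therefore best if $\eta<\eta_+$.

If $\eta\ge\eta_+$, all these values are at most $B(u(\eta_+))-\ell(\eta,u(\eta_+))=V(\eta,\eta)$. A report $\hat\eta\in[\eta_+,\eta]$ has value $B(u(\eta_+))-\ell(\hat\eta,u(\eta_+))$, which is nondecreasing in $\hat\eta$ by (12). Thus IC holds, and with it IR. ∎

### A.3 Theorem 3

By (6), choosing $q\in(0,\eta]$ instead of $0$ changes (4) by

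$$
\Delta\big[P(\eta)-P(\eta-u(q))\big]-\kappa .
$$

The bracket is nonnegative and nondecreasing in $q$. If $\alpha\ge\tilde\alpha$, then $\Delta\le0$, so $g\le0$ and $q=0$ is best. If $\alpha<\tilde\alpha$, the change is largest at $q=\eta$, where it equals $g(\eta)-\kappa$. This proves the first assertion. The choices $0$ and $\eta$ tie where $g(\eta)=\kappa$.

*Part 1.* Here $g\le\kappa$ everywhere, and the mechanism $(0,0)$ is feasible.

*Part 2.* The threshold policy is feasible by Theorem 2, and under (9) it maximizes (4) at every $\eta$. Conversely, the policies $q=0$ and $q(\eta)=\eta$ are both feasible. An optimal threshold policy must match the better of them at each $\eta$, which gives (9).

*Part 3.* By (7), $g$ is continuous and nonnegative, with $g(0)=0$. This settles $\kappa=0$. If $\kappa>0$ and $\breve\eta$ is the only zero of $g-\kappa$, then $g-\kappa$ has constant sign on each side of $\breve\eta$. The sign is negative on the left because $g(0)=0$. It is positive on the right because $\sup g>\kappa$. ∎

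### A.4 Theorem 4

Let $c$ be feasible and put $t=v\circ c\ge0$. For $\eta\in(\eta_-,\eta_+)$, take equally spaced points $\eta_-=\eta_0<\dots<\eta_n=\eta$ with spacing $\varepsilon$. Put $s_0=0$ and $s_i=u(\eta_i)$ for $i\ge1$. By (12), the IC constraint of type $\eta_i$ against the report $\eta_{i-1}$ gives

$$
t(\eta_i)-t(\eta_{i-1})\ge\int_{s_{i-1}}^{s_i}\tau\,k(\eta_i-\tau)\,\mathrm d\tau\ge\int_{s_{i-1}}^{s_i}\tau\,k(\xi(\tau)+\varepsilon-\tau)\,\mathrm d\tau .
$$

The second inequality holds because $\xi(\tau)\ge\eta_{i-1}$ for $\tau>s_{i-1}$. Summing and letting $\varepsilon\to0$ gives $t(\eta)\ge B(u(\eta))$, by bounded convergence.

For $\eta\ge\eta_+$ and $\hat\eta\in(\eta_-,\eta_+)$, IC now gives $t(\eta)\ge B(u(\hat\eta))-\ell(\eta,u(\hat\eta))$. Letting $\hat\eta\uparrow\eta_+$ yields the last line of (8). The first line is just $t\ge0$.

To obtain (10), split $B(u(\eta))$ at $\tau=u(\breve\eta)$. Below this point $\xi(\tau)=\breve\eta$, and (12) gives $\ell(\breve\eta,u(\breve\eta))$. Above it, substitute $\tau=u(x)$ and note that $\xi(u(x))=x$ wherever $u'(x)>0$. ∎

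### A.5 Theorem 5

*Part 1.* By (7), $g(\eta)\le\Delta[1-P(\eta-u(\eta))]$. This tends to $0$ along a sequence $\eta\to\infty$, so (9) fails.

*Part 2.* Put $\varepsilon=\kappa/\Delta\in(0,1)$ and $p=P(\eta)$. If $p\le\varepsilon$, then $g(\eta)<\kappa$ by (7). If $p>\varepsilon$, then

$$
g(\eta)-\kappa=\Delta\big[p-\varepsilon-P((1-\rho)h(p))\big].
$$

This has the sign of $h(p-\varepsilon)-(1-\rho)h(p)$, and hence of $-\log(1-\rho)-F(p)$, where

$$
F(p):=\log\frac{h(p)}{h(p-\varepsilon)}=\int_0^\varepsilon(\log h)'(p-\tau)\,\mathrm d\tau .
$$

The function $(\log h)'(x)=1/x+1/(1-x)+2\beta x$ is strictly convex, so $F$ is strictly convex on $(\varepsilon,1)$. Also, $F$ tends to infinity at both ends of this interval, and it falls below $-\log(1-\rho)$ somewhere because $\kappa<\sup g$. It therefore crosses that level exactly twice.

Hence $g=\kappa$ has exactly two solutions $\eta_-<\eta_+$, and $\{g>\kappa\}=(\eta_-,\eta_+)$. The interval policy maximizes (4) by Theorem 3 and is feasible by Theorem 2.

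*Part 3.* The function $u(h(p))=h(p)-h((1-\rho)p)$ is increasing in $p$, because $h'$ is positive and increasing. It lies strictly between $0$ and $h(p)$ for $p>0$. By (7), $g=\rho\Delta P$, so part 3 of Theorem 3 applies. ∎

## Appendix B. Numerical Experiments

We check the failure of the threshold rule by hand, using the parameters of Case 2 in WZ:

$$
T=50,\quad \nu=0.03,\quad \sigma=0.17,\quad \tilde\alpha=0.3,\quad \alpha=0.25,\quad \kappa=0.5,\quad u(q)=0.9q.
$$

These give $\lambda\approx0.003317$, $\beta\approx0.02163$, and $\Delta\approx1.03806$. From (5),

$$
h(0.24)\approx0.001049>0.001,\qquad h(0.74)\approx0.009553<0.01 .
$$

Thus $P(0.001)<0.24$ and $P(0.01)>0.74$, and (7) gives

$$
g(0.01)>0.5\,\Delta>\kappa,\qquad g(0.1)<0.26\,\Delta<0.27<\kappa .
$$

Regulation pays at $\eta=0.01$ and loses at $\eta=0.1$, so no threshold policy is optimal.

Solving $F(p)=\log10$ numerically gives $\eta_-\approx0.0056$ and $\eta_+\approx0.0198$. The first value agrees with the threshold of about $0.006$ reported in WZ. The second lies outside the range $[0,0.01]$ used in their experiments.
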